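# Senescent Annotated Stack Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ground annotated stack tree rewrite systems, introduced by Hague and Penelle, model higher-order programs whose threads fork, inherit closures and join. Once the threads share a global state, reachability is undecidable. Hague and Penelle recovered decidability by bounding the number of changes to that state. We allow any number of changes, and require instead that the system is *senescent*: a tree node or buried stack character that is left untouched for more than a fixed number of changes can never be used again.

We show that reachability of a global state in a senescent system is decidable at every order, and is Ackermann-complete. The set of trees from which a given global state can be reached is effectively regular. We also show that, starting from a single thread, every senescent system has the same sequences of global states as a computable senescent system that uses neither stacks nor joins.

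## 1 Introduction

Long-running programs often handle events by building a closure and passing it to a new thread. A server might contain the following loop.

```javascript
while (true) {
    const handler = compose(currentFilters());
    fork(() => handler(takeRequest()));
}
```

Three quantities are unbounded here: the number of threads, the size of the closure each thread inherits, and the number of interactions through shared memory. However, each closure is typically used soon after it is built.

Annotated (or collapsible) pushdown systems model closures precisely [6, 7]. Building on Penelle's stack trees [8], Hague and Penelle [1] placed annotated stacks at the nodes of a tree, obtaining *ground annotated stack tree rewrite systems* (GASTRS). These capture the first two quantities. The third is problematic, since two threads and a global state can simulate a Turing machine. The analysis in [1] therefore fixes the number of global state changes in advance, as in context-bounding [5]. It sees only a bounded number of the server's requests.

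A more generous restriction bounds only the lifetime of data. This is scope-bounding [4], which Hague extended to first-order trees under the name *senescence* [2]. Hague and Penelle close their paper by proposing higher-order senescent systems as future work. We define these systems and settle their global state reachability problem.

**Contributions.** We prove the following for senescent GASTRS of every order.

- Context-bounding is *complete*. There is an Ackermannian bound, independent of the initial tree, such that every reachable global state is reachable within that many changes.
- The set of trees that can reach a given global state is effectively regular, and global state reachability is Ackermann-complete.
- From a single initial thread, the possible sequences of global states are those of a computable senescent system with no stacks and no joins.

Our targets are global states. Reachability of a regular set of trees is undecidable already in Hague's first-order model [2].

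The first-order proof summarises each long-lived subtree by finite data and a semilinear set. This does not carry over. A forked thread inherits a stack whose young part is arbitrarily large, is shared with its siblings, and can be used to build further young stacks. Instead of summarising the threads of a given run, we rearrange the run until it has frequent moments at which finite summaries exist.

**Related Work.** The closest results are the context-bounded analysis of GASTRS [1], Hague's Ackermann-completeness theorem for senescent ground tree rewrite systems [2], and his analysis of scope-bounded collapsible pushdown systems with a fixed number of stacks [3]. We age nodes in the manner of [2], and stacks in the manner of [3]. Our treatment of joins resembles the subtree interfaces of [2], and our lower bound is the reduction of [2] adapted to our definitions. Hague and Lin showed that adding reversal-bounded counters makes senescent systems undecidable [11].

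Atig et al. bound the context switches of each dynamically created thread [9]. Majumdar et al. analyse higher-order asynchronous programs [10]. In both models a new thread starts from one of finitely many configurations, so it inherits no closure. Their restrictions differ from senescence, and we do not subsume them.

We need a quantitative form of the diagonal theorem of Clemente et al. [13], whose complexity was determined by Parys [14]. We prove it using the narrowing of Hague et al. [12] and an adaptation of the order reduction in [13]. Viewing annotated stacks as terms follows [15], and separating small from large quantities is familiar from Rackoff [20]. The new steps are Lemmas 4.1, 4.3 and 4.4.

## 2 Preliminaries

**Forests.** Forests are finite, unordered and labelled, with roots on level 1. We write $F_v$ for the forest strictly below a node $v$ of $F$. To *prune* a forest is to delete some of its subtrees.

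**Annotated stacks.** Fix an order $n$ and an alphabet $\Sigma$. For $1\le k\le n$, a *$k$-cell* is a finite term $\langle a,s_0,s_1,\dots,s_k\rangle$. Here $a\in\Sigma$, each $s_j$ with $j\ge1$ is a $j$-cell or $\bot$, and the annotation $s_0$ is a cell of any order or $\bot$. In the notation of [1] this is $a^{s_0}:_1s_1:_2\cdots:_ks_k$, with $\bot$ for an empty stack.

A *stack* is an $n$-cell. The *cells of* a stack are the cells occurring strictly inside it. We adopt the usual convention that a stack always has a top character.

**Operations on annotated stacks.** Let $s=\langle a,s_0,\dots,s_n\rangle$.

1. $\mathrm{rew}_{a\to b}$ replaces the top character $a$ by $b$.
2. $\mathrm{push}_k$ replaces $s_k$ by the new cell $\langle a,s_0,\dots,s_k\rangle$.
3. $\mathrm{link}_k$ replaces $s_0$ by $s_k$ when $k\ge1$, and by $\bot$ when $k=0$.
4. *Opening* a $k$-cell $c=\langle b,r_0,\dots,r_k\rangle$ yields $c\cdot(s_{k+1},\dots,s_n)=\langle b,r_0,\dots,r_k,s_{k+1},\dots,s_n\rangle$. The operation $\mathrm{pop}_k$ opens $s_k$, and $\mathrm{collapse}_k$ opens $s_0$. Each is defined only if that component is a $k$-cell.

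A GASTRS may use $\mathrm{rew}$, $\mathrm{pop}_k$ and $\mathrm{push}^k_1$, together with $\mathrm{push}_k$ and $\mathrm{collapse}_k$ for $k\ge2$. Here $\mathrm{push}^k_1$ is $\mathrm{push}_1$ followed by $\mathrm{link}_k$. For $k=1$ this gives a different annotation from [1], but that annotation is never opened.

**Bounds.** A quantity is *Ackermannian* in $x$ if it is at most the Ackermann function of a primitive recursive function of $x$. A primitive recursive function of an Ackermannian quantity is Ackermannian [17].

A sequence $x_0,x_1,\dots$ over $\mathbb N^k$ is *bad* if there are no $i<j$ with $x_i\le x_j$. If the entries of each $x_j$ are at most $(j+1)h$, the length of a bad sequence is Ackermannian in $k+h$ [16, 17].

## 3 Senescent Annotated Stack Trees

### 3.1 Rewrite Systems with a Lifespan

An *annotated stack tree* is an ordered tree of bounded arity. Every node carries a stack, and every leaf also carries a control state from a finite set $P$. There are three kinds of tree operation [1].

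- $p\xrightarrow{\sigma}p'$ turns a leaf $(p,s)$ into $(p',\sigma(s))$.
- The *fork* $p\xrightarrow{+}(p_1,\dots,p_m)$ turns a leaf $(p,s)$ into a node $s$ with children $(p_1,s),\dots,(p_m,s)$.
- The *join* $(p_1,\dots,p_m)\xrightarrow{-}p$ applies to a node $s$ whose children are leaves in states $p_1,\dots,p_m$. It deletes them, leaving the leaf $(p,s)$.

**Definition 3.1 (Senescent GASTRS).** An order-$n$ senescent GASTRS $\mathcal G$ has a finite set $G$ of global states, a *lifespan* $\zeta\ge1$, and finitely many rules $(g,\theta,g')$, where $\theta$ is a tree operation. A configuration is a pair $(g,t)$ in which each node and each character occurrence of $t$ has an age in $\{0,\dots,\zeta+1\}$. A rule $(g,\theta,g')$ applies $\theta$ and moves from $g$ to $g'$, subject to the following.

1. Every node that $\theta$ rewrites or deletes must have age at most $\zeta$.
2. Before a stack operation, the top character is given age 0. Characters are copied with their ages. The top character of the result must have age at most $\zeta$.
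3. The rewritten and created nodes get age 0.
4. If $g\ne g'$, all ages below $\zeta+1$ then increase by one.

A step with $g\ne g'$ is a *change*. *Round* $i$ consists of the steps preceded by exactly $i$ changes. The *history* of a run is the sequence of global states entered by its changes.

Nothing bounds the number of threads, the size of their stacks or the number of changes. A leaf that keeps acting may live forever.

### 3.2 Machines

We carry out the analysis on a simpler device, whose threads never interact.

**Definition 3.2 (Machines).** An order-$n$ *machine* has finite sets of states $Q$, characters $\Sigma$ and letters $\Gamma$, and counters $1,\dots,d$. A configuration is a pair $\kappa=(q,s)$. A rule from $q$ either *stops* the thread, or *splits* it into two threads with given states and the same stack, or moves to a state $q'$ while doing one of the following:

- applying a stack operation;
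- *relabelling* every character of the stack by a map $f:\Sigma\to\Sigma$;
- *ticking* a letter of $\Gamma$;
- incrementing a counter.

A *run* is a finite tree of rule applications, all of whose leaves stop. Its *value* is the minimum, over the counters, of the total number of increments. Its *trace* is the $\Gamma$-labelled forest formed by its ticks.

We say $\kappa$ *realises* $F$ if some run from $\kappa$ has trace $F$. The *type* $S(F)$ is the set of configurations realising $F$. A trace of a multiset of configurations is a disjoint union of one trace from each member.

**Definition 3.3 (Senescent Machines).** A machine is *$Z$-senescent* if a thread may stop just before and just after any tick, and no run opens a copy of a cell of its starting stack after more than $Z$ ticks on one branch.

We use two immediate properties of senescent machines.

- *Pruning.* A configuration realising $F$ realises every pruning of $F$.
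- *Grafting.* If the configuration just after a tick $v$ realises $F'$, we may replace $F_v$ by $F'$ in the trace. In particular we may do so when $S(F_v)=S(F')$.

Let $\Gamma=G\times\{0,1\}$. A node with bit 1 is a *writer*, and a node with bit 0 is a *reader*. A forest of height $L$ is *synchronous* with *word* $g_1\cdots g_L$ if, for each $i\le L$, all nodes on level $i$ carry $g_i$ and exactly one of them is a writer. The next lemma is proved in Appendix A.

**Lemma 3.1 (Simulation).** *From $\mathcal G$ one can compute a $(\zeta+1)$-senescent order-$n$ machine over $\Gamma$, of primitive recursive size, with the following property. For every run $\rho$ from $(g,t)$ there is a finite multiset $\mathcal K$ of machine configurations such that*

1. *the history of $\rho$ is the word of a synchronous trace of $\mathcal K$, and*
2. *the word of every synchronous trace of $\mathcal K$ is the history of a run from $(g,t)$.*

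*If $t$ is a single leaf of age 0, then $\mathcal K$ is a computable singleton independent of $\rho$.*

### 3.3 Notation and Conventions

The size of a machine includes $n$, $d$ and, where relevant, $Z$. A quantity is *bounded* if it is at most a fixed primitive recursive function of this size and of any other parameters named.

For a $Z$-senescent machine, put $D=nZ+1$. The *weight* of a forest is the number of nodes on its first $D$ levels.

## 4 Backwards Reachability Analysis

The following is our main result. The lower bound is proved in Appendix D, and the rest in this section.

**Theorem 4.1.** *Let $\mathcal G$ be an order-$n$ senescent GASTRS with lifespan $\zeta$, and let $g_f$ be a global state.*

1. *There is a computable $\iota$, Ackermannian in $|\mathcal G|+n+\zeta$, such that every configuration that can reach $g_f$ can do so with at most $\iota$ changes.*
2. *For each $g$, the set of trees $t$ such that $(g,t)$, with all ages 0, can reach $g_f$ is effectively regular in the sense of [1].*
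3. *Deciding whether such a configuration can reach $g_f$ is Ackermann-complete. The upper bound holds with $n$ and $\zeta$ in the input, and the lower bound holds for $n=\zeta=1$.*

Fix the machine of Lemma 3.1.

### 4.1 Intuition of the Proof

We would like to shorten a long synchronous trace by grafting the forests below a late level onto an earlier level. This needs the forests to have few types. Forests of small weight do have few types, however complicated their deeper levels are. The difficulty is that heavy forests may occur below every level.

There is only one writer per level. So if a node has very many useful children, almost all of them serve writers in the distant future. The path to one such writer has small weight, and hence one of few types.

When some type occurs often enough, we pump the run to produce an unlimited supply of threads of that type. We call this a *flood*. Each writer of that type can then be served by a private thread that does not branch. The types that are not flooded cause little branching, so what remains has small weight.

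### 4.2 Types and Floods

Let $\mathcal S_B$ be the set of types of forests of weight at most $B$. We read a configuration $(q,\langle a,s_0,\dots,s_n\rangle)$ as a term with root $(q,a)$. The next two lemmas are proved in Appendices B and C.

**Lemma 4.1 (Few Types).** *Each set in $\mathcal S_B$ is recognised by a deterministic bottom-up tree automaton whose size is bounded in terms of $B$. Hence $|\mathcal S_B|$ is bounded in terms of $B$.*

**Lemma 4.2 (Threshold).** *For any machine without ticks and any configuration $\kappa$, there is an $N$, bounded in terms of the size of $\kappa$, such that if $\kappa$ has a run of value at least $N$ then it has runs of arbitrarily large value. It is decidable whether $\kappa$ has a run, and whether it has runs of arbitrarily large value.*

This threshold depends on $\kappa$, and the configurations along a run may be arbitrarily large. We can remove the dependence when the pumping starts more than $D$ levels down.

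Fix a forest $R$, a number $h>D$, letters $\gamma_{D+1},\dots,\gamma_h$ and forests $U_1,\dots,U_d$. An *$N$-extension* of $R$ is obtained by adding new nodes on levels $D+1,\dots,h$, those on level $j$ being labelled $\gamma_j$. Below each new node on level $h$ we hang one of the $U_i$, using each index $i$ at least $N$ times.

**Lemma 4.3 (Flooding).** *There is a number $N(B)$, bounded in terms of $B$, with the following property. Suppose that $h$, $d$, the weight of each $U_i$, and the number of nodes on the first $h+D$ levels of $R$ are all at most $B$. Then every configuration that realises an $N(B)$-extension of $R$ realises an $N$-extension for every $N$.*

*Proof.* Every extension has the same weight as $R$, so its type is in $\mathcal S_B$. The product of the automata for $\mathcal S_B$ has bounded size. Thus the given configuration lies in exactly the same sets of $\mathcal S_B$ as some configuration $\kappa$ of bounded size. It suffices to prove the claim for $\kappa$.

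A machine can test membership in any $X\in\mathcal S_B$ by guessing an accepting run of its automaton from the top down. It reads the top character, guesses states for the components, and splits off a thread to open and check each one. Components guessed to be $\bot$ are not checked. The test succeeds exactly when replacing some cells by $\bot$ gives a member of $X$. Runs never open $\bot$, so this is equivalent to membership in $X$.

Now simulate the original machine without ticking. Each thread records its number $j<h$ of simulated ticks, and a set of nodes on level $j+1$ of $R$ that it owes. Initially it owes the roots. A split divides the set, and stopping requires it to be empty. A tick of $\gamma$ is allowed in two cases:

- the set is $\{v\}$ and $v$ is labelled $\gamma$, after which the thread owes the children of $v$;
- the set is empty, $j\ge D$ and $\gamma=\gamma_{j+1}$.

The simulation of a thread ends at its $h$th tick. In the first case it then tests $S(R_v)$. In the second it chooses $i$, increments counter $i$ and tests $S(U_i)$.

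This machine has bounded size. It has a run of value at least $N$ from $\kappa$ exactly when $\kappa$ realises an $N$-extension. Apply Lemma 4.2. ∎

### 4.3 Thinning a Trace

A level of $F$ is *$B$-thin* if $F_v$ has weight at most $B$ for every node $v$ on it.

**Lemma 4.4 (Thinning).** *There are bounded $H$ and $B$ with the following property. Let $F$ be a synchronous trace of a multiset $\mathcal K$, of height at least $\ell+H$, where $\ell\ge0$. Then $\mathcal K$ has a synchronous trace $F'$ with the same word such that*

1. *some level in $[\ell+D,\ell+H)$ is $B$-thin in $F'$, and*
2. *every $B$-thin level of $F$ outside $(\ell,\ell+H)$ is $B$-thin in $F'$.*

*Proof.* Let $d\ge1$ be the bound on $|\mathcal S_D|$, and let $H=(2d+4)D$. Put $T_{d+1}=0$ and, for $i=d,\dots,0$,
$$b_i=dT_{i+1}+H+D+d,\qquad B_i=(b_i+1)^H,\qquad T_i=b_i+d\,N(B_i).$$
Let $B=B_0$. These numbers are bounded, and $T_i$ and $B_i$ decrease as $i$ grows.

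*Remote writers.* Let $z=\ell+H$. A writer $x$ is *remote* if its level exceeds $z+D$ and none of its proper ancestors on levels greater than $z$ is a writer. No remote writer is an ancestor of another.

Let $U_x$ consist of the path from level $z+1$ to $x$, together with $F_x$. This forest has weight $D$. We call $S(U_x)\in\mathcal S_D$ the type of $x$.

*Choosing the types to flood.* Let $m=\ell+(d+2)D$, and let $W_i=[m-iD,\,m+iD]$ for $0\le i\le d+1$. Let $\Phi_i$ be the set of types $\tau$ such that some node on a level in $W_i$ has more than $T_i$ children leading to remote writers of type $\tau$.

The windows grow and the thresholds fall, so $\Phi_0\subseteq\dots\subseteq\Phi_{d+1}$. Choose $i\le d$ with $\Phi_i=\Phi_{i+1}$, and call this set $\Phi$. For each $\tau\in\Phi$, choose a node $v_\tau$ witnessing $\tau\in\Phi_i$. A remote writer is *flooded* if its type is in $\Phi$. Put
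$$\lambda=m-(i+1)D,\qquad \lambda'=m+iD+1 .$$
Note that $\ell+D\le\lambda<\lambda'<z$.

*The residue.* Delete the flooded writers and their subtrees from $F$. Let $R$ consist of the remaining writers, the nodes $v_\tau$, and all their ancestors.

Consider a node of $R$ on a level in $W_{i+1}$. Each of its children in $R$ is, or is an ancestor of, one of the following:

- a writer on a level in $(\ell,z+D]$, which accounts for at most $H+D$ children;
- a remote writer with type outside $\Phi_{i+1}$, which accounts for at most $dT_{i+1}$ children;
- some $v_\tau$, which accounts for at most $d$ children.

So it has at most $b_i$ children. Since $W_{i+1}=[\lambda,\lambda'+D-1]$, each node of $R$ on level $\lambda$ has at most $B_i$ descendants in $R$ down to level $\lambda'+D$.

*Pumping.* For a flooded writer $x$, let $V_x$ be $U_x$ preceded by a path of readers carrying the global states of levels $\lambda'+1,\dots,z$. It has weight $D$. By grafting, $S(V_x)$ depends only on the type of $x$. Fix one such forest $V_\tau$ for each $\tau\in\Phi$.

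The node $v_\tau$ has more than $dN(B_i)$ children that lie outside $R$ and lead to remote writers of type $\tau$. Follow one such path from each child. The paths start on a level greater than $\lambda+D$ and avoid $R$. They contain only readers down to level $z$, because $R$ contains every writer down to that level. They reach distinct nodes on level $\lambda'$. By pruning, the configurations at these nodes realise $V_\tau$.

As $|\Phi|\le d$, we can select $N(B_i)$ of these nodes for each $\tau$ without selecting any node twice.

Let $v$ be a node on level $\lambda$ above some $v_\tau$. Its configuration realises an $N(B_i)$-extension of $R_v$. This extension has $h=\lambda'-\lambda$, uses reader letters, and uses the forests $V_\tau$ for those $v_\tau$ below $v$. By Lemma 4.3, the configuration realises an $N$-extension where $N$ is the number of flooded writers. Graft these extensions into $R$.

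Now give each flooded writer $x$, of type $\tau$, its own new node on level $\lambda'$ that has $V_\tau$ below it. Replace that copy of $V_\tau$ by $V_x$. Prune the other new nodes on level $\lambda'$. Call the resulting trace $F'$.

*Checking $F'$.* Every writer of $F$ occurs exactly once in $F'$, on its original level, either in $R$ or in one $V_x$. There are no other writers. So $F'$ is synchronous, with the same word.

On level $\lambda'$, the forest below a node of $R$ has weight at most $B_i$, and the forest below a new node has weight $D$. This gives (1).

Down to level $\ell+D$, the forest $F'$ is a pruning of $F$. From level $z$ onwards, each forest $F'_v$ is a pruning of some $F_w$ with $w$ on the same level as $v$. This gives (2). ∎

### 4.4 Proof of Theorem 4.1

**The bound on changes.** Take a run from $(g,t)$ ending in $g_f\ne g$, and take $\mathcal K$ from Lemma 3.1. Let $L$ be the least height of a synchronous trace of $\mathcal K$ whose word ends in $g_f$.

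Apply Lemma 4.4 with $\ell=L-H,\ L-2H,\dots$ while $\ell\ge0$. We obtain a trace $F$ with $\lfloor L/H\rfloor$ levels $L>\lambda_0>\lambda_1>\cdots$ that are $B$-thin and satisfy $L-\lambda_j<(j+1)H$.

Prune every subtree that contains no writer. Level $\lambda_j$ then has at most $L-\lambda_j+1\le(j+1)H$ nodes. Let $x_j\in\mathbb N^{\mathcal S_B}$ count these nodes $v$ according to $S(F_v)$.

Suppose $x_i\le x_j$ with $i<j$. Then there is a type-preserving injection from level $\lambda_i$ into level $\lambda_j$. Graft each $F_v$ below the image of $v$, and prune everything below the other nodes of level $\lambda_j$. This gives a shorter synchronous trace whose word ends in $g_f$, a contradiction.

Hence the sequence $(x_j)$ is bad. Since $H$ and $|\mathcal S_B|$ are bounded, $L$ is at most an Ackermannian $\iota$ that does not depend on $\mathcal K$. Lemma 3.1 now gives part 1.

**Regularity and the upper bound.** We use the following result of Hague and Penelle [1, Section 5]. Given an ordinary GASTRS with global state, a regular target set for each global state, and a bound $\iota$, one can compute automata for the trees that reach the target with at most $\iota$ changes. Their algorithm performs at most $\iota+1$ saturations, each in $n$-EXPTIME, for each sequence of global states. It is therefore primitive recursive.

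We encode the senescent runs with at most $\iota$ changes in an ordinary system. The global state records the round number. Characters and control states carry a *date* in $\{0,\dots,\iota\}$, initially 0, and an age is the current round minus a date. A step in round $i$ becomes the following sequence, which also checks and updates the dates of the leaves involved.

- For a stack operation: date the top character $i$, apply the operation, and check the date of the new top character.
- For a fork: date the top character $i$, and then fork. That character now holds the date of the parent.
- For a join: join, and then check the date of the parent's top character.

The intermediate control states are fresh and can move only in round $i$. Any change of global state is attached to the last step. No other step touches the nodes involved, so a completed sequence acts atomically at its last step. An unfinished sequence affects nothing else and can be omitted.

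By part 1, applying the algorithm of [1], with all trees in global state $g_f$ as the target, gives part 2. The construction and a membership test take time primitive recursive in $\iota$ and the input. This gives the upper bound in part 3. ∎

## 5 Removing the Stacks

Thinning preserves the whole word of a trace. This lets us eliminate the stacks altogether.

**Theorem 5.1 (Stackless Systems).** *Given a senescent GASTRS and an initial configuration consisting of one leaf of age 0, one can compute a senescent GASTRS and a one-leaf configuration with the same histories. The new system has lifespan 1 and a single stack character, and uses only $\mathrm{rew}$ and fork operations.*

*Proof.* Let $\{\kappa_0\}$ be given by Lemma 3.1, and $H,B$ by Lemma 4.4. Call two configurations *equivalent* if no automaton within the size bound of Lemma 4.1 for $B$ separates them. Compute a finite set $C$ of representatives.

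Say that $\kappa$ *covers* $c\in C$ if replacing some (possibly no) cells of $\kappa$ by $\bot$ makes it equivalent to $c$. Then $\kappa$ realises every forest of weight at most $B$ that $c$ realises. A machine can test covering as in Lemma 4.3.

A *token* is a member of $C$ or the separate initial token $\kappa_0$. Take a token $c$ and a word $u\in\Gamma^+$ with $|u|\le2H$. Let $V(c,u)\subseteq\mathbb N^C$ contain $y$ when $c$ has a run, suspended after the $|u|$th tick on each branch that gets that far, such that:

1. every node on level $j$ carries the global state of the $j$th letter of $u$, and the number of writers there is the bit of that letter;
2. each $c'\in C$ is covered $y(c')$ times, using distinct suspended threads;
3. the trace has weight at most $B$, unless $c$ is the initial token;
4. $y=0$ if $|u|<D$.

This set is downward closed. For $y\in(\mathbb N\cup\{\omega\})^C$, Lemma 4.2 decides whether all finite vectors below $y$ belong to it. We use a counter for each $\omega$-entry. The finite obligations and the weight budget are kept in the control state and divided at splits. By the theorem of Valk and Jantzen [19], such a test suffices to compute a downward closed set as a finite union of sets of the form $\{y'\in\mathbb N^C\mid y'\le y\}$. Hence a finite-state leaf can fork exactly the multisets of tokens in $V(c,u)$.

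In the new system, a leaf holding $c$ chooses $u$ with $V(c,u)\ne\emptyset$, follows $u$, and then forks a member of $V(c,u)$. It remembers the current global state $g$, in which it may also fork or rewrite itself. For $g'\ne g$, it follows a letter $(g',1)$ by making the change. It follows $(g',0)$ by a non-changing rule enabled in $g'$. With lifespan 1, a leaf that misses a round never acts again. Consecutive rounds have different global states, so each leaf follows the true history until it stops.

Take a run of the new system. We assemble the suspended runs from the last tokens upwards, pruning those whose word was only partly followed. Each non-initial token then realises a forest of weight at most $B$. That forest can therefore be grafted at the thread that covers the token. We obtain a synchronous trace of $\kappa_0$ whose word is the history of the run.

Conversely, take a synchronous trace of $\kappa_0$ and apply Lemma 4.4 with $\ell=0,H,2H,\dots$. The thin levels cut it into segments of length at most $2H$, all but the last of length at least $D$. Working downwards, replace each configuration on such a level by its representative, which realises the same remaining forest. This gives a run of the new system with the same history. Lemma 3.1 completes the proof. ∎

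## 6 Conclusions and Future Work

Senescence makes global state reachability decidable for higher-order programs with closure-copying fork and join. The problem has the same Ackermannian complexity as at first order, and a sufficiently large context bound is complete.

Lemma 4.4 relies on every change ageing every thread. We leave open the variant in which a stack ages only when its own thread communicates.

## A From Stack Trees to Machines

We prove Lemma 3.1. The children of a fork that is later joined exist for only a few rounds. We simulate them in advance, against a guess of those rounds, and the parent then confirms the guess by ticking.

**The machine.** Characters carry their ages. A *plan* is a word over $\Gamma$ of length at most $\zeta+1$. It predicts the next changes, with bit 1 for those made at or below the current node.

A main state $(p,e,g,\pi,r)$ holds a control state, a leaf age $e\le\zeta$, the global state, a plan, and $r\in P\cup\{\mathrm{free}\}$. A thread with $r\in P$ is a *checker*. A free thread in a main state may replace its plan by any other.

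To *advance* by a prefix of the plan is to remove its letters one at a time. For each letter the thread ages the stack by a relabelling, updates $g$ and, if it is free, ticks the letter.

The *mark* of a rule $(g,\theta,g')$ is the empty word if $g=g'$, and $(g',1)$ otherwise. From a main state a thread makes one of the following moves, starting with a rule that applies to $p$ and $g$ where one is needed.

1. *Wait.* Advance by a letter with bit 0, and increase $e$.
2. *Stack rule with mark $\alpha$.* Perform item 2 of Definition 3.1, advance by $\alpha$, and continue in the new control state with age $|\alpha|$.
3. *Fork with mark $\alpha$, never joined.* This is for free threads only. Advance by $\alpha$, and split into free threads of age $|\alpha|$, one for each child.
4. *Fork with mark $\alpha$, and matching join with mark $\delta$.* Choose a prefix $\alpha\beta\delta$ of the plan with $|\alpha\beta|\le\zeta$, such that the join rule applies in the global state reached after $\alpha\beta$.
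   - Advance by $\alpha$.
   - Split off a checker of age $|\alpha|$ for each child, with $r$ the state that the join requires of it. The checkers' plans have the global states of $\beta$, and each 1-bit of $\beta$ is given to exactly one of them.
   - Advance by $\beta\delta$, and continue in the target state of the join with age $|\delta|$.

A checker may stop in a main state with an empty plan and $p=r$. A free thread may stop in a main state, or just before or after a tick.

The stack is aged between any two ticks, and every opening is followed by an age test. So the machine is $(\zeta+1)$-senescent.

**The multiset $\mathcal K$.** Call a node of $t$ *active* if it is a leaf at some point of $\rho$ and none of its proper ancestors ever is. Every step of $\rho$ happens at or below an active node. Each active node contributes one free thread, with its stack from $t$.

A leaf of $t$ starts in the corresponding main state, and is omitted if its age is $\zeta+1$. An active internal node first becomes a leaf after at most $\zeta+1$ changes. Its thread starts by advancing through these changes, as in the last part of move 4. The steps of $\rho$ below it up to that join play the role of its checkers.

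**Correctness.** For (1), follow $\rho$, using move 4 exactly for the forks that are joined in $\rho$. Threads wait between their steps, and free threads stop after their last step. Each change happens at or below the node of exactly one free thread, so the trace is synchronous.

For (2), take machine runs with a synchronous trace. Give each simulated step the round in which its thread placed it. If a free thread stops in the middle of a move, with $j$ ticks on its branch, discard the steps of that move in rounds $j$ and later. This includes the steps of its checkers.

Every remaining step assumes the global state that the trace gives to its round. The remaining changing steps correspond one-to-one to the writers.

A step depends on the preceding steps at the nodes it rewrites or deletes. These have not been discarded. They lie in the same or an earlier round, and in a strictly earlier round if they are changes.

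Now execute the rounds in order. Within a round, execute the non-changing steps in an order that respects dependence, and then the change. The ages are those computed by the machine. In particular, a parent has age $|\alpha\beta|\le\zeta$ at its join. This is a senescent run with the required history. ∎

## B Counting Types

We prove Lemma 4.1. Fix $F$ of weight at most $B$. A *$j$-goal* is a forest formed by a set of sibling subtrees of $F$ rooted on level $j+1$. There are at most $2^B$ goals with $j\le nZ$. If a run has a $j$-goal as its trace, then a subrun starting below $i$ ticks has a $(j+i)$-goal as its trace.

For $k$-cells $c$ and $c'$, write $c\approx c'$ if
$$(q,f(c)\cdot\bar s)\in S(E)\iff(q,f(c')\cdot\bar s)\in S(E)$$
for all states $q$, maps $f:\Sigma\to\Sigma$, tuples $\bar s=(s_{k+1},\dots,s_n)$, and $j$-goals $E$ with $j\le kZ$.

**Claim.** *Let $c\approx c'$ be $k$-cells, and let $E$ be a $j$-goal with $j\le(k-1)Z$. Replacing one occurrence of $c$ by $c'$ among the cells of a configuration preserves membership in $S(E)$.*

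*Proof.* Fix a run with trace $E$. Colour the occurrence and all its copies along the run. Each coloured cell has the form $f(c)$. For a node $x$ of the run, let $E_x$ be the trace of its subrun. Let $\kappa'_x$ be its configuration with each coloured $f(c)$ replaced by $f(c')$. We show that $\kappa'_x\in S(E_x)$, from the leaves upwards.

If the rule at $x$ does not open a coloured cell, it applies to $\kappa'_x$ and yields $\kappa'_y$ for each child $y$. The induction hypothesis then suffices.

Otherwise, at most $Z$ ticks precede $x$, so $E_x$ is a $j'$-goal with $j'\le kZ$. The child $y$ has $\kappa'_y=(q,f(c)\cdot\bar s)$ for some $q$ and $\bar s$, and this lies in $S(E_x)$ by induction. The same rule takes $\kappa'_x$ to $(q,f(c')\cdot\bar s)$, which lies in $S(E_x)$ because $c\approx c'$. ∎

Let $N_k$ be the number of classes of $k$-cells. For $l>k$ we have $kZ\le(l-1)Z$. By the claim, the conditions defining $\approx$ on $k$-cells therefore depend on each $s_l$ only through its class, or through its being $\bot$. Thus
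$$\log_2N_k\ \le\ 2^B\,|Q|\,|\Sigma|^{|\Sigma|}\prod_{l>k}(N_l+1).$$
By downward induction on $k$, all the $N_k$ are bounded.

Finally, apply the claim with $j=0$ and $E=F$. It shows that equivalent cells are interchangeable in every context, as far as membership in $S(F)$ is concerned. The Myhill–Nerode theorem for trees gives an automaton of bounded size. ∎

## C A Threshold for Unboundedness

We prove Lemma 4.2 by induction on the order, following the plan of [12, 13]. We freely treat a fixed finite combination of rules as one step.

### C.1 The Starting Stack

We may assume that the starting stack has no cells. There are boundedly many relabelled subterms of $\kappa$, so the machine can handle them by name.

Its state records, for each component of the stack, whether that component is real or stands for a named subterm. At $\mathrm{push}_k$, the records for components $0,\dots,k$ are saved in the character of the new cell. They are restored when that cell is opened. Opening a named subterm changes only the records and the top character. Links copy records, and relabellings also act on names.

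### C.2 Order Zero

Consider a run, of any order, with at least $N$ increments of counter $i$. Its *heavy branch* for $i$ always enters a child whose subrun has the most such increments. Along this branch the count never drops from $x$ to below $\lfloor x/2\rfloor$, and it ends at 0. So it drops more than $\log_2N$ times.

At order 0 the stack is a single character, so there are $|Q||\Sigma|$ configurations. If $N\ge2^{|Q||\Sigma|}$, two nodes on the heavy branch have the same configuration and different counts. The context between them increments $i$ and can be repeated. Doing this for each $i$ gives arbitrarily large values.

### C.3 Narrowing

We first confine the increments of each counter to one branch. Add to the state a set $A$ of *tracked* counters, initially all of them, and a set $O$ of *owed* counters, initially empty.

- An increment of $i$ removes $i$ from $O$, and is counted only if $i\in A$.
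- A split divides each of $A$ and $O$ between the children. For each $i\in A$ it may also count one increment of $i$, provided it adds $i$ to $O$ in the child that does not track $i$.
- Stopping requires $O=\emptyset$.

The nodes tracking $i$ form one branch, the *$i$-branch*. Each counted increment of $i$ has its own original increment, either on that branch or in a subtree hanging from it. So narrowing does not increase values. Conversely, tracking the heavy branches turns a run of value $N\ge1$ into one of value at least $\log_2N$.

Write $A(q)$ for the tracked set of a state $q$ of the narrowed machine $M$.

### C.4 Lowering the Order

We build a machine $M'$ of order $n-1$. It represents a stack by replacing each outermost $n$-cell inside it with a *proxy* $(X,J)$.

- $X$ is a set of pairs $(r,f)$. Each pair permits the cell to be opened into state $r$ after a further relabelling $f$.
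- $J$ is a set of counters, called the *tags* of the proxy.

The proxy for $s_n$ is kept in the state. A proxy for an annotation is kept in the annotated character. The state also holds a set $Y\subseteq A(q)$ of *duties*, initially empty.

A relabelling $f'$ additionally replaces each $X$ by $\{(r,f)\mid(r,f\circ f')\in X\}$. A split divides $Y$ as it divides $A$. An ordinary stop requires $Y=\emptyset$. The remaining rules act directly on the representation, with two exceptions.

*Opening an $n$-cell into state $r$.* The proxy must satisfy $(r,\mathrm{id})\in X$ and $Y\subseteq J$. The thread then ends.

*Applying $\mathrm{push}_n$ to $(q,s)$.* Guess $X$ such that the sets $A(r)$, for $(r,f)\in X$, are pairwise disjoint subsets of $A(q)$. Let $J$ be their union. Split into the following threads.

- The *main* thread erases the tags in $J$ from all existing proxies, using a relabelling. It installs $(X,J)$ as $s_n$ and continues with duties $Y\cup J$.
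- For each $(r,f)\in X$, a *continuation* starts from $(r,f(s))$, with the old tags and with duties $Y\cap A(r)$.

We show that a run of either machine yields a run of the other of at least the same value.

**From $M$ to $M'$.** At each $\mathrm{push}_n$ in the given run, let $X$ collect the pairs with which copies of the new cell are later opened. After an $n$-cell is opened, the stack contains no copy of it or of any cell created later. So each branch opens it at most once, and the disjointness condition holds.

Let each continuation follow the given run from just after one corresponding opening. This recursion descends in a finite tree, so it terminates.

By the same observation, the matching pushes and openings of $n$-cells on the $i$-branch are well nested. Call a push *pending* at a node of this branch if it has happened and its cell is still to be opened on the branch. By induction along the branch, $i\in Y$ exactly when some push is pending, and tag $i$ is then carried by exactly the proxies of the innermost pending push.

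The next $n$-cell opened on the branch belongs to that push, and nothing is pending when the branch stops. So all duties are met. The translation cuts the $i$-branch into segments and keeps every segment. No increment is lost.

**From $M'$ to $M$.** Replaying the operations from the root assigns a configuration of $M$ to each node of the given run. Each proxy stands for a relabelled copy of the cell made at some earlier push, its *origin*. If a leaf opens a proxy, the resulting configuration is that of one of the continuations of its origin.

Add an edge from each such leaf to that continuation. Delete the edges from pushes to their continuations. All edges now go forwards in the preorder that visits main threads first. So the graph is acyclic, and its unfolding from the root is a finite run of $M$.

It remains to show that every node tracking $i$ is reachable from the root. For a node $v$, let $o(v)$ be the nearest push with $i\in J$ whose main subtree contains $v$, if there is one. Every proxy tagged $i$ at $v$ has origin $o(v)$.

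We claim that if $v$ tracks $i$, then some path from $v$ visits all nodes tracking $i$ in the subtree of $v$ and ends at a leaf. Moreover, if $i$ is a duty at $v$, this leaf opens a proxy with origin $o(v)$.

The proof is by induction on the subtree. At a leaf, the claim follows from the conditions on $Y$. At any other node except a push with $i\in J$, exactly one child tracks $i$, and the claim passes directly from that child.

Suppose $v$ is a push with $i\in J$. Its main child has duty $i$, so the path from that child ends by opening a proxy with origin $v$. The added edge leads to the unique continuation of $v$ that tracks $i$. This continuation has the same $o$ as $v$, and has duty $i$ exactly when $v$ does. Appending its path proves the claim. Applied to the root, the claim shows that no increment is lost.

### C.5 Conclusion

If $N$ is a threshold for $M'$, then $2^N$ is a threshold for the machine before narrowing. Each reduction increases the size by an elementary function. After $n$ reductions we obtain a primitive recursive threshold.

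The reductions preserve the existence of a run, which is decidable at order 0. Unboundedness is equivalent to the existence of a run whose value meets the threshold. A machine can enforce this by keeping the outstanding increments in its state and dividing them at splits. So unboundedness is decidable too. ∎

## D Lower Bound

Control state reachability is Ackermann-hard for counter machines with increments, decrements and resets [18]. Following Hague [2], we simulate such a machine with lifespan 1, using only $\mathrm{rew}$ and fork operations.

A global state is a triple $(q,z,b)$. Here $q$ is a state of the counter machine, and $z$ names the counter reset by the last instruction, if any. The bit $b$ flips at every instruction, so each instruction is a change.

There is one main leaf, which may rewrite itself in any global state. Each unit of a counter $x$ is a leaf in state $x$. Such a leaf may act only when $z\ne x$, and may then rewrite itself.

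- To increment $x$, the main leaf forks into a main leaf and an $x$-leaf.
- To decrement $x$, an $x$-leaf moves to a state with no rules.
- To reset $x$, the main leaf changes the global state to one with $z=x$.

The main leaf may also move to $g_f$ whenever $q$ is the target state.

A leaf that does not act during some round has age 2 afterwards, and never acts again. So a reset of $x$ disables all existing $x$-leaves. The number of usable $x$-leaves therefore never exceeds the value of $x$, and every run of the system yields a run of the counter machine.

Conversely, rewriting every enabled leaf in every round simulates the counter machine exactly. Hence $g_f$ is reachable if and only if the target state is. ∎
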